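\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\shuffle}{\mathbin{\sqcup\!\sqcup}}
\newcommand{\mc}{\mathbin{\tilde{\circ}}}
\newcommand{\ser}[1]{\langle\langle #1\rangle\rangle}

\title{A Short Proof of the Fa\`a di Bruno Hopf Algebra Theorem\\
for Multivariable Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gray, Duffaut Espinosa and Ebrahimi-Fard proved that the coordinate maps of
the multivariable output feedback group generate a connected graded
commutative Hopf algebra. A short self-contained proof is given here, valid
for any number of inputs and for arbitrary real formal series. The algebra of
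coordinate maps is viewed as a control system, and it has exactly one morphism
to every system. Its morphisms to its cascade with itself, to the trivial
system and to its inverse are the coproduct, the counit and the antipode. The
Hopf algebra axioms hold because such morphisms are unique, and the group
axioms become corollaries. The same method recovers the feedback product
formula and, for series obeying a local or global growth bound, the known
worst-case growth constants of the inverse.
\end{abstract}

\section{Introduction}

Closing a feedback loop around two Fliess operators \cite{Fliess} produces
another operator of the same type \cite{GL}. Its generating series is found by
an inversion in the \emph{output feedback group}, whose elements describe
operators of the form $I+F_c$. For single-input, single-output (SISO) systems,
Gray and Duffaut Espinosa \cite{GD} expressed this inversion through the
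antipode of a Hopf algebra of Fa\`a di Bruno type, and Foissy \cite{Foissy}
found a connected grading for that algebra. The central theorem of Gray,
Duffaut Espinosa and Ebrahimi-Fard \cite{GDE} states that for any number of
inputs the coordinate maps of the group generate a connected graded
commutative unital Hopf algebra.

The proofs in \cite{Foissy,GDE} begin with the associativity of the group
product, which rests on earlier work on composition products. They then
introduce two auxiliary coproducts, derive a recursion linking them, check the
grading by induction along this recursion, and invoke the existence of
antipodes in connected graded bialgebras. A second proof \cite{DEG} builds a
Hopf algebra of rooted circle trees, verifies coassociativity through nested
extractions of subtrees, and constructs an isomorphism with the algebra of
coordinate maps.

This paper proves the full theorem from one observation: the algebra of
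coordinate maps is the initial object among control-affine systems, when these
are regarded as commutative algebras with derivations. Each Hopf algebra axiom
equates two morphisms out of this object, and so holds automatically. What has
to be checked is that the cascade of state space systems is associative, that
a system cancels its inverse, and that the cascade has the expected generating
series. Each check takes a few lines. The proof uses no prior result on
composition products, no auxiliary coproducts or trees, no fixed point
theorem, and no existence theorem for antipodes. The series are arbitrary
real formal series, with no assumption of convergence or finite Lie rank.

Several ingredients have earlier sources. Deducing coassociativity from
initiality is Moerdijk's method for the Connes--Kreimer algebra
\cite{Moerdijk}. The description of generating series by Lie derivatives, and
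its compatibility with the shuffle product, go back to Fliess \cite{Fliess}.
Realizations on algebras appear in \cite{GrL}, and formal realizations of
networks, based on the universal system of Kawski and Sussmann, appear in
\cite{GEnet}. The inverse system used below is the one written down in
\cite{GDE} for series of finite Lie rank. The closest work is that of
Ebrahimi-Fard and Gray \cite{EG}. Starting from the known SISO Hopf algebra,
they showed that its coproduct and antipode are generated by derivations which
append letters on the right. Multivariable settings are treated in
\cite{DEGsurvey,EGmulti}, and in \cite{EGmulti} such a recursion defines the
coproduct for a related multiplicative feedback group. No novelty is claimed
for these formulas. The contribution here is to read them as morphisms out of
an initial system and to obtain the whole theorem from that fact.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:hopf} proves the
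theorem and then applies it to the group inverse and its growth constants.
The feedback product is treated in Section~\ref{sec:feedback}, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Fix $m\geq 1$ and the alphabet $X=\{x_0,x_1,\ldots,x_m\}$. Throughout, the
index $j$ runs over $0,\ldots,m$, while $i$ and $k$ run over $1,\ldots,m$. The
set of words is $X^*$, the empty word is $\emptyset$, and $|\eta|$ is the
length of $\eta$. A series $c\in\R^\ell\ser{X}$ is a formal sum
$\sum_\eta(c,\eta)\eta$ with coefficients in $\R^\ell$, and its components are
written $c_1,\ldots,c_\ell$.

The left shifts are given by $(x_j^{-1}c,\eta)=(c,x_j\eta)$. Write
$c\equiv_n d$ if $c$ and $d$ agree on all words of length less than $n$. Then
$c\equiv_0d$ always holds, and $c\equiv_{n+1}d$ holds exactly when the
constant terms agree and $x_j^{-1}c\equiv_nx_j^{-1}d$ for every $j$. The
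\emph{shuffle product} of scalar series is the bilinear product defined by
\begin{equation}\label{eq:shuffle}
(c\shuffle d,\emptyset)=(c,\emptyset)(d,\emptyset),\qquad
x_j^{-1}(c\shuffle d)=(x_j^{-1}c)\shuffle d+c\shuffle(x_j^{-1}d).
\end{equation}
It adds word lengths, so it preserves $\equiv_n$ in each argument.

\subsection{Hopf Algebras}

All algebras are real, commutative and unital, and homomorphisms preserve
units. An algebra $H$ with product $\mu$ is a \emph{Hopf algebra} if it carries
homomorphisms $\Delta:H\to H\otimes H$, $\varepsilon:H\to\R$ and $S:H\to H$
such that
\begin{gather}
(\Delta\otimes\id)\Delta=(\id\otimes\Delta)\Delta,\qquad
(\varepsilon\otimes\id)\Delta=\id=(\id\otimes\varepsilon)\Delta,
\label{eq:coalgebra}\\
\mu(S\otimes\id)\Delta=\varepsilon(\cdot)1=\mu(\id\otimes S)\Delta.
\label{eq:antipode}
\end{gather}
It is \emph{connected graded} if $H=\bigoplus_{n\geq0}H_n$ with $H_0=\R1$ and
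all the structure maps preserve degree. A \emph{character} is a homomorphism
$H\to\R$. By \eqref{eq:coalgebra} and \eqref{eq:antipode}, the characters form
a group under $\Phi\star\Psi=(\Phi\otimes\Psi)\Delta$, with unit $\varepsilon$
and inverse $\Phi S$.

\subsection{Fliess Operators and Their Interconnections}

The Fliess operator of $c$ is $F_c[u]=\sum_\eta(c,\eta)E_\eta[u]$, where
$E_\emptyset=1$, $E_{x_j\eta}[u](t)=\int_0^tu_jE_\eta[u]\,d\tau$ and $u_0=1$.
These operators serve only as motivation, since all statements below concern
series.

For $d\in\R^m\ser{X}$, the operator $F_c\circ(I+F_d)$ corresponds to the
\emph{modified composition product} \cite{GL}
\[
c\mc d=\sum_{\eta\in X^*}(c,\eta)\,\phi_d(\eta)(1),\qquad
\phi_d(x_0)e=x_0e,\qquad \phi_d(x_k)e=x_ke+x_0(d_k\shuffle e).
\]
Here $\phi_d(\emptyset)=\id$ and $\phi_d(x_j\eta)=\phi_d(x_j)\phi_d(\eta)$.
The series $\phi_d(\eta)(1)$ has no words shorter than $\eta$, so each
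coefficient of $c\mc d$ is a finite sum. Grouping the words $\eta$ by their
first letter gives, for scalar $c$,
\begin{equation}\label{eq:mc}
\begin{gathered}
(c\mc d,\emptyset)=(c,\emptyset),\qquad
x_k^{-1}(c\mc d)=(x_k^{-1}c)\mc d,\\
x_0^{-1}(c\mc d)=(x_0^{-1}c)\mc d+\sum_kd_k\shuffle\big((x_k^{-1}c)\mc d\big).
\end{gathered}
\end{equation}

\section{Hopf Algebra of the Output Feedback Group}\label{sec:hopf}

For $c,d\in\R^m\ser{X}$, the composition $(I+F_c)\circ(I+F_d)$ corresponds to
the product
\[
c\circledcirc d=d+c\mc d.
\]
In \cite{GDE} this is written $c_\delta\circ d_\delta=\delta+c\circledcirc d$,
where $\delta$ stands for $I$. No property of $\circledcirc$ is assumed here.

Let $H$ be the polynomial algebra in the \emph{coordinate maps}
$a^i_\eta:c\mapsto(c_i,\eta)$. It is graded by
\[
\deg a^i_\eta=1+|\eta|+(\text{number of letters $x_0$ in $\eta$}),
\]
so that $H_0=\R1$. The characters of $H$ are precisely the evaluations
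$\Phi_c:a^i_\eta\mapsto(c_i,\eta)$ with $c\in\R^m\ser{X}$. Similarly, an
element of $H\otimes H$ is a real polynomial in the coefficients of a pair
$(c,d)$, and it is determined by its values.

The following definition is the algebraic form of the state equations
$\dot z=g_0(z)+\sum_kg_k(z)u_k$, $y=u+h(z)$.

\begin{defn}
A \emph{system} is an algebra $A$ together with derivations $g_0,\ldots,g_m$
and elements $h_1,\ldots,h_m\in A$, called its \emph{outputs}. A
\emph{morphism} of systems is an algebra homomorphism that intertwines each
$g_j$ and preserves each $h_i$. For $\eta=x_{j_1}\cdots x_{j_n}$, put
$g_\eta=g_{j_n}\cdots g_{j_1}$, with $g_\emptyset=\id$.
\end{defn}

The algebra $H$ is a system, with outputs $a^i_\emptyset$ and with the
derivations $\rho_j$ specified by $\rho_ja^i_\eta=a^i_{\eta x_j}$.

\begin{lem}\label{lem:initial}
For every system $A$ there is exactly one morphism $H\to A$. It sends
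$a^i_\eta$ to $g_\eta h_i$.
\end{lem}

\begin{proof}
Since $a^i_\eta=\rho_\eta a^i_\emptyset$, a morphism must take these values.
Conversely, the homomorphism $\pi$ with these values preserves the outputs. It
satisfies $\pi\rho_j=g_j\pi$ on generators because $g_{\eta x_j}=g_jg_\eta$,
and hence everywhere by the Leibniz rule.
\end{proof}

Three familiar systems are needed. The \emph{trivial system} is $\R$, with
zero derivations and outputs. The \emph{inverse} $\bar A$ comes from solving
$y=u+h$ for $u$. It is the algebra $A$ with
\begin{equation}\label{eq:inverse}
\bar g_0=g_0-\sum_kh_kg_k,\qquad \bar g_k=g_k,\qquad \bar h_i=-h_i.
\end{equation}
The \emph{cascade}, in which $B$ drives $A$, is the algebra $A\otimes B$ with
outputs $h_i\otimes1+1\otimes h_i$ and derivations
\begin{equation}\label{eq:cascade}
G_0=g_0\otimes\id+\id\otimes g_0+\sum_kg_k\otimes h_k,\qquad
G_k=g_k\otimes\id+\id\otimes g_k.
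\end{equation}
The position in the tensor shows which system a symbol belongs to, and $h_k$
acts by multiplication. Thus $g_k\otimes h_k$ is the derivation
$g_k\otimes\id$ multiplied by the element $1\otimes h_k$.

\begin{lem}\label{lem:cascade}
Let $A,B,C$ be systems.
\begin{enumerate}
\item[(1)] The tensor product of two morphisms is a morphism of cascades. As
systems, $\R\otimes A=A=A\otimes\R$ and
$(A\otimes B)\otimes C=A\otimes(B\otimes C)$.
\item[(2)] Multiplication maps each of $\bar A\otimes A$ and $A\otimes\bar A$,
as a morphism, to a system with zero outputs.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The first two claims are read off from \eqref{eq:cascade}. In either
bracketing of $A\otimes B\otimes C$, each output and each derivation is the
sum of those of the three factors, except that the zeroth derivation has the
additional term
\[
\sum_k\big(g_k\otimes h_k\otimes\id+g_k\otimes\id\otimes h_k
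+\id\otimes g_k\otimes h_k\big).
\]

(2) On $\bar A\otimes A$, multiplication sends the outputs to $-h_i+h_i=0$. It
satisfies $\mu G_k=g_k\mu$ by the Leibniz rule, and
\[
\mu G_0(f\otimes b)=\Big(g_0f-\sum_kh_kg_kf\Big)b+f\,g_0b+\sum_k(g_kf)h_kb
=g_0(fb).
\]
So $\mu$ is a morphism to $A$ with its outputs replaced by zero. Since
$\bar{\bar A}=A$, the other case follows on replacing $A$ by $\bar A$.
\end{proof}

It remains to connect systems with series. A \emph{state} of $A$ is a
homomorphism $z:A\to\R$. The generating series of $f\in A$ at $z$ is
$T_zf=\sum_\eta z(g_\eta f)\,\eta$. Because $g_{x_j\eta}=g_\eta g_j$,
\begin{equation}\label{eq:T}
(T_zf,\emptyset)=z(f),\qquad x_j^{-1}T_zf=T_z(g_jf).
\end{equation}
The pair $(A,z)$ \emph{realizes} $c$ if $T_zh_i=c_i$ for all $i$. In
particular, $(H,\Phi_c)$ realizes $c$.

\begin{lem}\label{lem:series}
Let $z$ be a state of $A$, and let $f,f'\in A$.
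\begin{enumerate}
\item[(1)] $T_z(ff')=T_zf\shuffle T_zf'$.
\item[(2)] If $(B,w)$ realizes $d$, then in the cascade $A\otimes B$,
\[
T_{z\otimes w}(1\otimes h_k)=d_k,\qquad
T_{z\otimes w}(f\otimes1)=(T_zf)\mc d.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(1) The constant terms agree. If the identity holds up to $\equiv_n$ for all
$f,f'$, then \eqref{eq:T} and \eqref{eq:shuffle} give
\[
x_j^{-1}T_z(ff')=T_z\big((g_jf)f'+f\,g_jf'\big)
\equiv_nT_z(g_jf)\shuffle T_zf'+T_zf\shuffle T_z(g_jf')
=x_j^{-1}(T_zf\shuffle T_zf').
\]
Hence it holds up to $\equiv_{n+1}$.

(2) Write $T=T_{z\otimes w}$. The first identity holds because
$G_j(1\otimes b)=1\otimes g_jb$. In the second, both constant terms are
$z(f)$. By \eqref{eq:T}, \eqref{eq:cascade} and part (1),
\[
x_k^{-1}T(f\otimes1)=T(g_kf\otimes1),\qquad
x_0^{-1}T(f\otimes1)=T(g_0f\otimes1)+\sum_kd_k\shuffle T(g_kf\otimes1).
\]
If the identity holds up to $\equiv_n$ for all $f$, then
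$T(g_jf\otimes1)\equiv_n(x_j^{-1}T_zf)\mc d$. Comparison with \eqref{eq:mc}
shows that it holds up to $\equiv_{n+1}$.
\end{proof}

The central theorem of \cite{GDE} now follows, together with a recursion for
the antipode.

\begin{thm}\label{thm:main}
For every $m\geq1$ there is a unique algebra homomorphism
$\Delta:H\to H\otimes H$ such that
\begin{equation}\label{eq:Delta}
\Delta a^i_\eta(c,d)=a^i_\eta(c\circledcirc d)
\qquad\text{for all }c,d\in\R^m\ser{X}.
\end{equation}
It makes $H$ a connected graded commutative unital Hopf algebra. The counit
vanishes on every $a^i_\eta$, and the antipode is given by
\begin{equation}\label{eq:S}
Sa^i_\emptyset=-a^i_\emptyset,\qquad
Sa^i_{\eta x_k}=\rho_kSa^i_\eta,\qquad
Sa^i_{\eta x_0}=\Big(\rho_0-\sum_ka^k_\emptyset\rho_k\Big)Sa^i_\eta.
\end{equation}
\end{thm}

\begin{proof}
Lemma~\ref{lem:initial} supplies morphisms
\[
\Delta:H\to H\otimes H,\qquad \varepsilon:H\to\R,\qquad S:H\to\bar H.
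\]
It also shows that $\varepsilon a^i_\eta=0$, that $S$ satisfies \eqref{eq:S},
and that
\begin{equation}\label{eq:DeltaG}
\Delta a^i_\eta=G_\eta\big(a^i_\emptyset\otimes1+1\otimes a^i_\emptyset\big).
\end{equation}
Apply $\Phi_c\otimes\Phi_d$ to \eqref{eq:DeltaG}. By
Lemma~\ref{lem:series}(2), the result is $(c_i\mc d+d_i,\eta)$. This proves
\eqref{eq:Delta}, and these values determine $\Delta$.

By Lemma~\ref{lem:cascade}(1), the two sides of each identity in
\eqref{eq:coalgebra} are morphisms from $H$ to the same system. They are
therefore equal. By Lemma~\ref{lem:cascade}(2), both $\mu(S\otimes\id)\Delta$
and $\mu(\id\otimes S)\Delta$ are morphisms from $H$ to a system with zero
outputs. Such a morphism sends $a^i_\eta$ to $g_\eta0=0$, so it equals
$\varepsilon(\cdot)1$. This is \eqref{eq:antipode}.

Finally, $\rho_k$ and multiplication by $a^k_\emptyset$ raise the degree by
one, and $\rho_0$ raises it by two. Hence $G_k$ and $\bar\rho_k$ raise the
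degree by one, and $G_0$ and $\bar\rho_0$ raise it by two. By
\eqref{eq:DeltaG} and \eqref{eq:S}, both $\Delta a^i_\eta$ and $Sa^i_\eta$ are
homogeneous of degree $\deg a^i_\eta$.
\end{proof}

\begin{exam}
With summation over the repeated indices $k,l\in\{1,\ldots,m\}$, equations
\eqref{eq:DeltaG} and \eqref{eq:S} give
\begin{align*}
\Delta a^i_{x_0}&=a^i_{x_0}\otimes1+1\otimes a^i_{x_0}
 +a^i_{x_k}\otimes a^k_\emptyset,\\
Sa^i_{x_0}&=-a^i_{x_0}+a^i_{x_k}a^k_\emptyset,\\
Sa^i_{x_0^2}&=-a^i_{x_0^2}+a^i_{x_kx_0}a^k_\emptyset+a^i_{x_k}a^k_{x_0}
 +a^i_{x_0x_l}a^l_\emptyset-a^i_{x_kx_l}a^k_\emptyset a^l_\emptyset
 -a^i_{x_k}a^k_{x_l}a^l_\emptyset,
\end{align*}
in agreement with \cite{GDE}. As in \cite{EG}, the antipode is computed
without first computing a coproduct.
\end{exam}

The group structure, which is an input to the argument in \cite{GDE}, is now a
consequence.

\begin{coro}\label{cor:group}
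The set $\R^m\ser{X}$ is a group under $\circledcirc$, with unit $0$ and with
inverse given by $(c^{-1}_i,\eta)=(Sa^i_\eta)(c)$. If $(A,z)$ realizes $c$,
then $(\bar A,z)$ realizes $c^{-1}$.
\end{coro}

\begin{proof}
The map $c\mapsto\Phi_c$ is a bijection onto the group of characters, and
\eqref{eq:Delta} says that $\Phi_c\star\Phi_d=\Phi_{c\circledcirc d}$. This
proves the first claim. The morphism $\pi:H\to A$ satisfies $z\pi=\Phi_c$ and
is also a morphism $\bar H\to\bar A$. So $\pi S$ is the morphism $H\to\bar A$,
and $z(\bar g_\eta\bar h_i)=z\pi Sa^i_\eta=(c_i^{-1},\eta)$.
\end{proof}

The growth constants of the inverse were obtained in \cite{GDE} from results
of Thitsa and Gray \cite{TG}. With Corollary~\ref{cor:group} they have a short
direct proof. The idea of reducing to a maximal series is taken from
\cite{TG}.

\begin{thm}\label{thm:growth}
Let $c\in\R^m\ser{X}$ and $K,M>0$, and put $\kappa=mK$. Assume one of the
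following bounds for all $i$ and $\eta$, and define $\gamma$ accordingly:
\begin{align*}
\text{(local)}\quad&|(c_i,\eta)|\leq KM^{|\eta|}|\eta|!,&
\gamma&=\frac{1}{1-\kappa\ln(1+1/\kappa)};\\
\text{(global)}\quad&|(c_i,\eta)|\leq KM^{|\eta|},&
\gamma&=\frac{1}{\ln(1+1/\kappa)}.
\end{align*}
Then $|(c_i^{-1},\eta)|\leq K'(\gamma M)^{|\eta|}|\eta|!$ for some $K'>0$ and
all $i,\eta$. In each case there is a series satisfying the assumption for
which $\gamma M$ cannot be replaced by a smaller constant.
\end{thm}

\begin{proof}
Let $\beta(s)=K/(1-Ms)$ in the local case and $\beta(s)=Ke^{Ms}$ in the global
case. Define $\hat c$ by $(\hat c_i,\eta)=\beta^{(|\eta|)}(0)$, so that
$|(c_i,\eta)|\leq(\hat c_i,\eta)$.

The algebra $H$, with its outputs negated, realizes $-c$ at $\Phi_c$. By
Corollary~\ref{cor:group}, the function $c\mapsto((-c)_i^{-1},\eta)$ is then
the polynomial obtained from $a^i_\emptyset$ by applying the derivations
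$\rho_k$ and $\rho_0+\sum_ka^k_\emptyset\rho_k$ as prescribed by $\eta$. Its
coefficients are nonnegative, so
$|(c_i^{-1},\eta)|\leq((-\hat c)_i^{-1},\eta)$.

The series $-\hat c$ is realized at $s=0$ by $\R[[s]]$ with $g_j=d/ds$ and
$h_i=-\beta$. The inverse system has $\bar g_0=(1+m\beta)\,d/ds$,
$\bar g_k=d/ds$ and outputs $\beta$. Since $\beta$ has nonnegative
coefficients, replacing $\bar g_k$ by $\bar g_0$ cannot decrease any
coefficient. Thus, for $n=|\eta|$,
\[
|(c_i^{-1},\eta)|\leq((-\hat c)_i^{-1},x_0^n)=y^{(n)}(0),
\]
where $y(t)=\beta(s(t))$ and $s$ solves $\dot s=1+m\beta(s)$, $s(0)=0$. Put
$\tau=1/(\gamma M)$. It suffices to show that $[t^n]y=O(\tau^{-n})$, and that
$y$ is analytic and unbounded on $[0,\tau)$. The latter prevents the Taylor
series of $y$ from having a radius larger than $\tau$, so $c=-\hat c$ admits
no smaller constant.

In the global case, $y=K/((1+\kappa)e^{-Mt}-\kappa)$. This function is
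meromorphic, and its only pole in $|t|\leq\tau$ is a simple pole at $\tau$.
Both claims follow.

In the local case, separation of variables gives
\[
t=s\,(1-q(s)),\qquad
q(s)=\frac1s\int_0^s\frac{\kappa\,d\sigma}{1+\kappa-M\sigma}.
\]
The series $q$ has nonnegative coefficients, and
$q(1/M)=\kappa\ln(1+1/\kappa)<1$. So $s(t)$ increases to $1/M$ as $t$
increases to $\tau$, and $y$ is analytic and unbounded on $[0,\tau)$.
Moreover, $s=t\varphi(s)$, where $\varphi=1/(1-q)$ has nonnegative
coefficients and $\varphi(1/M)=\gamma$. Lagrange's inversion formula
$(n+1)[t^{n+1}]s=[s^n]\varphi^{n+1}$ and the equation $my=\dot s-1$ yield
\[
m\,[t^n]y\leq[s^n]\varphi^{n+1}\leq M^n\varphi(1/M)^{n+1}=\gamma\,\tau^{-n}.
\qedhere
\]
\end{proof}

\section{Feedback Product}\label{sec:feedback}

Let $c\in\R^\ell\ser{X}$ and $d\in\R^m\ser{\tilde X}$, where
$\tilde X=\{\tilde x_0,\ldots,\tilde x_\ell\}$. The operator $F_d\circ F_c$
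corresponds to the \emph{composition product}
\[
d\circ c=\sum_{\eta\in\tilde X^*}(d,\eta)\,\psi_c(\eta)(1),\qquad
\psi_c(\tilde x_r)e=x_0(c_r\shuffle e),\quad r=0,\ldots,\ell,
\]
where $c_0=1$ and $\psi_c$ is extended to words in the same way as $\phi_d$.
The loop equation $y=F_c[u+F_d[y]]$ then reads
\begin{equation}\label{eq:loop}
e=c\mc(d\circ e).
\end{equation}
Its solution is the \emph{feedback product} $c@d$ of \cite{GL}. The formula
for it in \cite{GDE} is recovered as follows, along with existence and
uniqueness.

\begin{thm}
For all $c\in\R^\ell\ser{X}$ and $d\in\R^m\ser{\tilde X}$, equation
\eqref{eq:loop} has exactly one solution in $\R^\ell\ser{X}$, namely
$c@d=c\mc(-d\circ c)^{-1}$.
\end{thm}

\begin{proof}
Fix $v\in\R^m\ser{X}$ and put $\Lambda e=e\mc v$ for scalar series $e$. By its
definition, $\Lambda$ is linear, fixes $1$, preserves $\equiv_n$, and commutes
with left multiplication by $x_0$.

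It also preserves shuffle products. Indeed, any two scalar series have the
form $T_zf$ and $T_zf'$ for a single pair $(A,z)$: take $A$ to be the algebra
built like $H$ with upper indices $1,2$ and with zero outputs.
Lemma~\ref{lem:series}, applied with $(B,w)=(H,\Phi_v)$, gives
\[
\Lambda(T_zf\shuffle T_zf')=T_{z\otimes w}(ff'\otimes1)
=\Lambda T_zf\shuffle\Lambda T_zf'.
\]
It follows that $\Lambda\psi_c(\tilde x_r)=\psi_{c\mc v}(\tilde x_r)\Lambda$,
and therefore $(d\circ c)\mc v=d\circ(c\mc v)$.

Now $e$ solves \eqref{eq:loop} if and only if $e=c\mc v$ for some $v$ with
$v=d\circ(c\mc v)$. By the identity just proved, the condition on $v$ is
$(-d\circ c)\circledcirc v=0$. By Corollary~\ref{cor:group}, its only solution
is $v=(-d\circ c)^{-1}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The algebra of coordinate maps of the output feedback group was identified as
the initial control-affine system. Its coproduct and antipode come from the
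cascade and the inverse of state space systems, and the Hopf algebra axioms
follow from the uniqueness of morphisms. This proves the central theorem of
\cite{GDE} for any number of inputs directly from the definitions. The group
structure, the feedback product formula and the worst-case growth constants of
the inverse under a local or global bound were then derived in the same
framework.

\end{document}
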